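\documentclass{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\supp}{\operatorname{supp}_b}
\newcommand{\Xb}{\mathcal{X}_b(M,s,\sigma)}
\newcommand{\CX}[1]{C_{\mathcal{X}}^{(#1)}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Unfolded Block-sparse and MMV Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\itshape
In this paper we give a short proof of the convergence theorem of Hauffen, Jung
and M\"ucke for the learned block iterative shrinkage thresholding algorithm
(LBISTA) with analytical weights. The proof is a single induction on the error
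of one block, and it needs only the triangle inequality. It yields the support
inclusion and the error bound together, and it improves the leading factor from
$s$ to $\sqrt{s}$, where $s$ is the block-sparsity. Two parts of the original
statement are false as printed: the noise term is too small, and over-sized
thresholds need not give a contraction. We provide counterexamples and prove the
theorem with both parts corrected. Finally, we show that on a multiple
measurement vector (MMV) problem our bound is attained exactly without noise,
and up to a factor of two in the noise term otherwise.
\end{abstract}

\section{Introduction}
This paper revisits the convergence guarantee for unfolded thresholding
algorithms in block-sparse recovery. Gregor and LeCun \cite{GL} had the idea of
treating the iterations of such an algorithm as trainable layers. Chen et al.\
\cite{Chen} proved linear convergence for these networks, and Liu et al.\
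\cite{ALISTA} showed that a pre-computed weight matrix of small coherence
suffices, see also the recent exposition \cite{MN}. Versions for groups and
blocks were given by Shi et al.\ \cite{Shi} and Fu et al.\ \cite{Fu}. The main
convergence result of Hauffen, Jung and M\"ucke \cite[Theorem~1]{HJM} covers
blocks, noise, variable step-sizes and a whole interval of thresholds at once.
Its proof follows the scheme of \cite{Chen,ALISTA}: one first excludes false
positives, then sums the errors over the support, and then derives a recursion
for the worst case of this sum. We show that it is enough to follow a single
block. The idea of carrying the support and the largest error through one
induction is taken from Jiao, Jin and Lu \cite{JJL}, and it was brought to
unfolded networks by Zarka et al.\ \cite{Zarka} and Aberdam et al.\ \cite{Ada}.
These works treat scalar entries, unit step-size and geometrically decreasing
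thresholds, so they do not contain the theorem of \cite{HJM}. Our observation is
that, under the threshold rule of \cite{HJM}, such an induction closes directly
and gives exactly the required rate. No result of the papers above is used in
our proofs.

\subsection{Block Sparsity and MMV Problems}
We keep the notation of \cite{HJM}. The unknown $x^*\in\R^{nd}$ is observed as
\[
y=Dx^*+\epsilon,\qquad D\in\R^{n_y\times nd}.
\]
A vector $x$ is split into blocks $x[1],\dots,x[n]\in\R^d$, and $D$ is split
into blocks $D[i]\in\R^{n_y\times d}$ with $D[i]^TD[i]=I_d$. We write
\[
\supp(x)=\{i: x[i]\neq0\},\qquad \|x\|_{2,1}=\sum_{i=1}^n\|x[i]\|_2 .
\]
For matrices, $\|\cdot\|_2$ is the spectral norm. An MMV problem, in which $d$
signals with a common support are measured by one matrix $A$, is the special
case $D=A\otimes I_d$.

\subsection{Block Thresholding}
For $\alpha\geq0$ and $z\in\R^d\setminus\{0\}$ let
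$\eta_\alpha(z)=\max\{0,1-\alpha/\|z\|_2\}\,z$, and let $\eta_\alpha(0)=0$. On
$\R^{nd}$ the operator acts block by block. It moves $z$ towards the origin by
the distance $\min\{\alpha,\|z\|_2\}$, and therefore
\begin{equation}\label{eq:eta}
\eta_\alpha(z)=0\ \text{ if }\|z\|_2\leq\alpha,
\qquad\quad
\|\eta_\alpha(z)-z\|_2\leq\alpha\ \text{ for all }z .
\end{equation}

\section{Analytical LBISTA}
The network has $K\leq\infty$ layers. Starting from $x^{(0)}=0$ it computes
\begin{equation}\label{eq:iter}
x^{(k+1)}=\eta_{\alpha^{(k)}}\Bigl(x^{(k)}-\gamma^{(k)}B^T\bigl(Dx^{(k)}-y\bigr)\Bigr),
\qquad 0\leq k<K .
\end{equation}
The thresholds $\alpha^{(k)}$ and step-sizes $\gamma^{(k)}$ are trained, while
$B$ is fixed in advance as follows.

\begin{definition}
Call $B\in\R^{n_y\times nd}$ feasible if $B[i]^TD[i]=I_d$ for all $i$. Set
\[
\mu=\inf_{B\text{ feasible}}\ \max_{i\neq j}\|B[i]^TD[j]\|_2 ,
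\]
and let $\mathcal{W}_b(D)$ consist of the feasible matrices attaining this value.
\end{definition}

This is the quantity $\mu=d\tilde\mu_b(D)$ of \cite{HJM}.

\subsection{Upper Bound}
We first fix the class of signals.

\begin{assumption}
Let $M>0$, $\sigma\geq0$ and an integer $s\geq1$ be given. The pair
$(x^*,\epsilon)$ lies in the set $\Xb$ defined by
\[
|\supp(x^*)|\leq s,\qquad \max_i\|x^*[i]\|_2\leq M,\qquad \|\epsilon\|_2\leq\sigma .
\]
\end{assumption}

As in \cite{HJM}, the thresholds are compared with the two quantities
\[
\CX{k}=\sup_{(x^*,\epsilon)\in\Xb}\|x^{(k)}-x^*\|_{2,1},
\qquad
C=\sup_k\max_i\gamma^{(k)}\|B[i]\|_2 .
\]

\begin{theorem}\label{thm:upper}
Let $B\in\mathcal{W}_b(D)$ and $\kappa\geq1$, let the step-sizes
$\gamma^{(k)}>0$ be bounded, and suppose that
\begin{equation}\label{eq:alpha}
\gamma^{(k)}\mu\,\CX{k}+C\sigma\ \leq\ \alpha^{(k)}\ \leq\
\kappa\gamma^{(k)}\mu\,\CX{k}+C\sigma
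\qquad\text{for all }k<K .
\end{equation}
Put $\nu=\mu((\kappa+1)s-1)$ and
\[
a_k=|1-\gamma^{(k)}|+\gamma^{(k)}\nu,\qquad r_0=M,\qquad r_{k+1}=a_kr_k+2C\sigma .
\]
Then for every $(x^*,\epsilon)\in\Xb$, with $\Sp=\supp(x^*)$, every iterate
satisfies
\begin{equation}\label{eq:block}
\supp(x^{(k)})\subset\Sp
\qquad\text{and}\qquad
\max_i\|x^{(k)}[i]-x^*[i]\|_2\leq r_k .
\end{equation}
In particular $\|x^{(k)}-x^*\|_{2,1}\leq s\,r_k$ and
\begin{equation}\label{eq:l2}
\|x^{(k)}-x^*\|_2\ \leq\ \sqrt{s}\,r_k
=\sqrt{s}\,M\prod_{\tau=0}^{k-1}a_\tau
+2\sqrt{s}\,C\sigma\sum_{\tau=0}^{k-1}\ \prod_{t=\tau+1}^{k-1}a_t .
\end{equation}
Moreover, $a_k<1$ if and only if $\nu<1$ and $\gamma^{(k)}<2/(1+\nu)$.
\end{theorem}

The proof is given in Appendix~\ref{app:upper}. If $a_k\leq q<1$ for all $k$,
the error is at most $\sqrt{s}\,(Mq^k+2C\sigma/(1-q))$, which is linear
convergence down to the noise level.

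Let us compare this with \cite[Theorem~1]{HJM}. There one assumes
\eqref{eq:alpha}, written as a quotient,\footnote{The quotient is printed with
the symbol $\mu(D)$. The comment following that theorem and its proof use
$d\tilde\mu_b(D)$, as we do. In the counterexamples of
Section~\ref{sec:examples} this also equals the ordinary coherence of $D$.} and
in addition
\begin{equation}\label{eq:extra}
s<\frac{\mu^{-1}+1}{2},\qquad \gamma^{(k)}<\frac{2}{\mu(2s-1)+1}.
\end{equation}
With $\tilde a(\tau)=-\log a_\tau$, the conclusions stated there are the support
inclusion, the inequality $\tilde a(\tau)>0$, and
\begin{equation}\label{eq:printed}
\|x^{(k)}-x^*\|_2\leq sM\prod_{\tau=0}^{k-1}a_\tau
+C\sigma\Bigl(1+\sum_{\tau=0}^{k-1}\ \prod_{t=\tau}^{k-\tau}a_t\Bigr).
\end{equation}
Theorem~\ref{thm:upper} gives the same support inclusion and the same factors
$a_\tau$, and for $\sigma=0$ it improves \eqref{eq:printed} by $\sqrt{s}$. It
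departs from the printed statement in two places, and
Section~\ref{sec:examples} shows that the printed statement is false in both.

\medskip\noindent\textbf{Noise term: }
In the proof in \cite{HJM}, one summand $C\sigma$ is lost when $\alpha^{(k)}$ is
substituted into $s(\alpha^{(k)}+C\sigma)$. Later a factor $s$ is dropped and
the range of a product changes. With these slips repaired, that proof gives
$\|x^{(k)}-x^*\|_2\leq\|x^{(k)}-x^*\|_{2,1}\leq s\,r_k$. This is contained in
Theorem~\ref{thm:upper}, and \eqref{eq:l2} is again better by $\sqrt{s}$.

\medskip\noindent\textbf{Contraction: }
For $\kappa=1$, condition \eqref{eq:extra} is precisely our criterion for
$a_k<1$. This is the only case verified in \cite{HJM}. For $\kappa>1$ the term
$2s-1$ has to become $(\kappa+1)s-1$.

\subsection{Lower Bound}
The next result shows that \eqref{eq:l2} leaves almost no room for improvement.
It is not needed for the proof of Theorem~\ref{thm:upper}. Let $n>2s$, and let
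the columns of $A\in\R^{(n-1)\times n}$ be the vertices of a regular simplex
inscribed in the unit sphere. They sum to zero and have pairwise inner products
$-1/(n-1)$.

\begin{theorem}\label{thm:lower}
For $D=A\otimes I_d$ we have $\mu=1/(n-1)$ and $D\in\mathcal{W}_b(D)$. Take
$B=D$, a constant step-size $\gamma\in(0,1]$ and the largest thresholds allowed
by \eqref{eq:alpha}. Write $a$ for the common value of the $a_k$, and assume
$r_1\leq M$. Then there is a pair $(x^*,\epsilon)\in\Xb$ such that, for all $k$,
\begin{equation}\label{eq:lower}
\|x^{(k)}-x^*\|_2\geq\sqrt{s}\,Ma^k+(1+\beta)\sqrt{s}\,C\sigma\sum_{\tau=0}^{k-1}a^\tau,
\qquad \beta=\sqrt{\frac{1-\mu(s-1)}{s}} .
\end{equation}
In particular, \eqref{eq:l2} is an equality for this pair if $\sigma=0$ or $s=1$.
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. Note that these instances
satisfy \eqref{eq:extra}.

\section{Examples}\label{sec:examples}
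\subsection{Simplex Setting}
We use the matrix of Theorem~\ref{thm:lower} with $n=3$, $d=s=1$, $B=D$ and
$\gamma^{(k)}=1$. Then $\mu=1/2$ and $C=1$, and \eqref{eq:extra} holds.

\medskip\noindent\textbf{Noise term: }
Let $\kappa=\sigma=1$ and $M=4$, so that $a_k=1/2$, $\CX{0}=4$ and
$\alpha^{(0)}=3$. For $x^*=(4,0,0)^T$ and $\epsilon=-D[1]$ we get
$B^Ty=(3,-3/2,-3/2)^T$, hence $x^{(1)}=0$. The error is $4=r_1$, whereas
\eqref{eq:printed} would bound it by $2+1+1/4$.

A larger absolute constant in the noise term does not help. Keep
$\gamma=\kappa=\sigma=1$ and $M=4$, fix any $s$, and let $n\to\infty$. Then
$a\to0$, so for $k=1$ the two terms in \eqref{eq:printed} tend to $0$ and $1$.
By \eqref{eq:lower}, the worst-case error is at least $\sqrt{s}$ for all large
$n$.

\medskip\noindent\textbf{Contraction: }
Return to $n=3$ and $s=1$, and let $\sigma=0$, $\kappa=2$ and $\alpha^{(k)}=M$.
For every admissible signal the entries of $B^Ty$ have modulus at most $M$, so
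all iterates vanish. Thus $\CX{k}=M$ and \eqref{eq:alpha} holds. All hypotheses
of \cite[Theorem~1]{HJM} are met, but $\tilde a(k)=0$ and the error never
decreases.

\subsection{Discussion}
The proof in \cite{HJM} starts with a separate induction for the support. It
then writes the update as a subdifferential inclusion, evaluates a double sum
over the support, passes to a recursive inequality for the supremum, and treats
two ranges of step-sizes separately. The subdifferential alone is known to be
avoidable, see \cite[Lemma~1]{JJL} or \cite[Lemma~B.5]{VLISTA}, although the
latter still works with the summed error. In Appendix~\ref{app:upper} all of
these steps are replaced by the one estimate \eqref{eq:v}, which is read once
for an inactive and once for an active block. Not summing is also what saves the
factor $\sqrt{s}$.

The closest argument is that of \cite[Theorem~2]{JJL}, and our two cases are
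block versions of the two cases there. That proof has to match the threshold
schedule to the error through auxiliary constants. It requires $2s\mu<1$ and
gives a factor of at least $2s\mu$ per threshold. Here the left half of
\eqref{eq:alpha} settles the inactive blocks and the right half settles the
active ones, so no constants have to be chosen. For $\gamma^{(k)}=\kappa=1$ the
factor is $(2s-1)\mu$.

The proof uses only \eqref{eq:eta}, the feasibility of $B$ and the bound
$\|B[i]^TD[j]\|_2\leq\mu$ for $i\neq j$. It therefore also covers block hard
thresholding, and any feasible $B$ if $\mu$ is replaced by
$\max_{i\neq j}\|B[i]^TD[j]\|_2$. Likewise $\Xb$ may be replaced throughout by a
non-empty subset, such as a training set.

\section{Conclusion}
We proved the convergence theorem for Analytical LBISTA by one blockwise
induction. The argument keeps the rate of \cite{HJM}, lowers the factor $s$ to
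$\sqrt{s}$, and corrects the noise term and the condition for contraction. An
MMV problem built from a regular simplex shows that both corrections are
necessary, and that the resulting bound is optimal up to a factor of two in the
noise term.

\begin{appendices}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
We prove \eqref{eq:block} by induction on $k$, for all pairs in $\Xb$ at once.
It holds for $k=0$, since $x^{(0)}=0$ and $r_0=M$. Assume it for $k$, so that
$\CX{k}\leq s\,r_k$. Fix a pair and a block $i$, and write $e=x^{(k)}-x^*$,
$\alpha=\alpha^{(k)}$, $\gamma=\gamma^{(k)}$. Because $B[i]^TD[i]=I_d$, the
update \eqref{eq:iter} reads
\[
x^{(k+1)}[i]=\eta_\alpha\bigl(x^*[i]+(1-\gamma)e[i]+v\bigr),
\qquad
v=\gamma B[i]^T\Bigl(\epsilon-\sum_{j\neq i}D[j]e[j]\Bigr),
\]
and the definitions of $\mu$ and $C$ give
\begin{equation}\label{eq:v}
\|v\|_2\leq\gamma\mu\sum_{j\neq i}\|e[j]\|_2+C\sigma .
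\end{equation}

If $i\notin\Sp$, then $x^*[i]=e[i]=0$, and $\|v\|_2\leq\alpha$ by \eqref{eq:v}
and the left half of \eqref{eq:alpha}. Hence $x^{(k+1)}[i]=\eta_\alpha(v)=0$.

If $i\in\Sp$, the sum in \eqref{eq:v} is at most $(s-1)r_k$. By \eqref{eq:eta}
and the right half of \eqref{eq:alpha},
\begin{align*}
\|x^{(k+1)}[i]-x^*[i]\|_2
&\leq|1-\gamma|\,r_k+\|v\|_2+\alpha\\
&\leq|1-\gamma|\,r_k+\bigl(\gamma\mu(s-1)r_k+C\sigma\bigr)
+\bigl(\kappa\gamma\mu s\,r_k+C\sigma\bigr)=r_{k+1}.
\end{align*}

This proves \eqref{eq:block}. The two norm bounds follow because the error has
at most $s$ non-zero blocks. The last claim is read off from
$a_k=\max\{1-\gamma(1-\nu),\ \gamma(1+\nu)-1\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
We have $\sum_jD[j]=0$ and $D[i]^TD[j]=-I_d/(n-1)$ for $i\neq j$. Every feasible
$B$ therefore satisfies $I_d=-\sum_{j\neq i}B[i]^TD[j]$, so one of these $n-1$
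terms has norm at least $1/(n-1)$. The choice $B=D$ attains this value. Hence
$\mu=1/(n-1)$ and $D\in\mathcal{W}_b(D)$, and for this choice $C=\gamma$.

Put $\lambda=1-\mu(s-1)\in(0,1]$, so that $1-\gamma\lambda\geq0$ and
$a=1-\gamma\lambda+\kappa\gamma\mu s$. Fix a unit vector $u\in\R^d$, and let
$w[i]=u$ for $i\leq s$ and $w[i]=0$ otherwise. Then $D[i]^TDw=\lambda u$ for
$i\leq s$, and $\|Dw\|_2^2=s\lambda$. We choose
\[
x^*=Mw,\qquad \epsilon=-\sigma\frac{Dw}{\|Dw\|_2},
\qquad\text{so that}\qquad
D[i]^T\epsilon=-\beta\sigma u\quad\text{for }i\leq s .
\]
Note that $r_k\leq M$ for all $k$, because $r_k\leq M$ implies
$r_{k+1}\leq r_1\leq M$.

We show by induction that $x^{(k)}=(M-t_k)w$ with $0\leq t_k\leq r_k$, starting
from $t_0=M$. Given $t_k$, define
\[
t_{k+1}=(1-\gamma\lambda)t_k+\beta C\sigma+\alpha^{(k)},
\qquad\text{where}\quad
\alpha^{(k)}=\kappa\gamma\mu\,\CX{k}+C\sigma .
\]
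Our pair shows $\CX{k}\geq s\,t_k$, and Theorem~\ref{thm:upper} gives
$\CX{k}\leq s\,r_k$. Since $\beta\leq1$, we obtain
\begin{equation}\label{eq:t}
a\,t_k+(1+\beta)C\sigma\ \leq\ t_{k+1}\ \leq\ r_{k+1}\ \leq\ M .
\end{equation}
For $i\leq s$, the $i$th block of the argument of $\eta_{\alpha^{(k)}}$ in
\eqref{eq:iter} is
\[
(M-t_k+\gamma\lambda t_k-\gamma\beta\sigma)\,u=(M-t_{k+1}+\alpha^{(k)})\,u .
\]
As $t_{k+1}\leq M$, thresholding maps it to $(M-t_{k+1})u$. The other blocks
vanish by Theorem~\ref{thm:upper}, which completes the induction.

Finally $\|x^{(k)}-x^*\|_2=\sqrt{s}\,t_k$, so iterating the first inequality in
\eqref{eq:t} yields \eqref{eq:lower}. If $\sigma=0$, or if $s=1$ and thus
$\beta=1$, the right-hand sides of \eqref{eq:lower} and \eqref{eq:l2} coincide.
\end{proof}

\end{appendices}
\end{document}
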